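# Can the Boundary Term Be Imposed on Every Domain? Exact Flux-Compatible Score Classes Beyond the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a reflected diffusion satisfies one linear condition at each boundary point. Wang and Kanamori (2026) build this condition into the network by multiplying its output by a fixed matrix field, and they prove that on a hyperrectangle this excludes no regular compatible score. We prove such a theorem on every bounded open subset of $\mathbb R^d$. There is a Lipschitz matrix field with $d^2+d$ columns, depending only on the domain, that enforces the boundary condition and represents every compatible $C^1$ field with continuous coefficients. Its constants depend only on the dimension and the diameter. The number of columns is optimal to leading order, since some convex domains require $d^2-d+1$. A higher-order version approximates Hölder scores at the usual unconstrained rate, with no loss of derivatives. We give closed forms for $C^2$ domains and for polytopes, including nonconvex and disconnected ones. We also establish the trace condition and boundary-free implicit score matching for weak solutions, without a normal vector or boundary values of the density.

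## 1 Introduction

Reflected diffusion models generate samples in a prescribed set $G$ (Lou and Ermon 2023; Fishman et al. 2023). If the score is trained by implicit score matching (ISM; Hyvärinen 2005), integration by parts produces an integral over $\partial G$. Wang and Kanamori (2026) observe that this integral is constant on any class of scores whose conormal trace agrees with that of the forward process. On $[-1,1]^d$ they use the class

$$s=A^{-1}\bigl(b^{\rm eff}+Mh\bigr),\qquad M(x)=\operatorname{diag}(1-x_i^2),$$

where $A$ is the diffusion tensor, $b^{\rm eff}$ is the effective drift and $h$ is a free network. Their main result (Propositions 3 and S1) says that every $h$ gives the correct trace, and that every $C^1$ score with the correct trace comes from a continuous $h$.

That theorem is confined to boxes and classical boundary values. They treat the simplex face by face, sketch a construction for smooth domains, test one on a polygon, and leave weak traces open. The difficulty is to meet two requirements together. The matrix $M$ must degenerate enough to remove every forbidden direction, and it must still reach every admissible field. On a general domain, the admissible directions vary with both position and scale.

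We resolve this by building $M$ from the space of admissible fields itself, so that no description of the boundary is needed. Only $d$ scales matter at each point. At each of them, duality supplies linear relations that every admissible field obeys. These relations take the place of face normals.

**Contributions.** We prove exact representation on every bounded open set, with constants independent of its shape (Theorem 1), and derive approximation rates (Corollary 1). We give the weak-trace theory (Propositions 1 and 2), closed forms (Proposition 3), and lower bounds on the number of network outputs (Proposition 4).

**Related work.** The conormal-trace viewpoint and the form of the parametrization are due to Wang and Kanamori (2026), the closest earlier work. Cont (2026a) studies no-flux probability flows on Lipschitz domains and obtains tangency of the velocity for densities continuous and positive up to the boundary. Cont (2026b) also recommends enforcing the conormal relation. Holk, Strauch and Trottner (2026) prove statistical rates for denoising score matching on the cube.

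Exact boundary conditions for neural PDE solvers are constructed on piecewise regular domains by Sukumar and Srivastava (2022), Göschel, Götschel and Ruprecht (2025), and Dong and Zhang (2026). Chu and Kaji (2026) describe the polynomial and piecewise polynomial tangent fields on polyhedra. Our matrix for convex polytopes is the inverse Hessian of the potential of Guillemin (1994), which Shetty, Mahajan and Seelamantula (2026) use as a weight in the score matching loss.

Drager et al. (2012) show that a smooth distribution of varying rank is spanned pointwise by finitely many fields, although its module of smooth sections need not be finitely generated. Our problem requires control of the coefficients across changes of rank. Fefferman and Kollár (2013) and Fefferman and Luli (2014) decide when $Mh=u$ has a regular solution for given $M$ and $u$, whereas we must find one $M$ for all admissible $u$. From work on Whitney's extension problem (Fefferman 2005) we borrow Whitney covers and the use of convex sets of attainable values.

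## 2 Preliminaries and Problem Statement

Throughout, $G\subset\mathbb R^d$ is a nonempty open set of diameter at most $D$. Fields in $C^k(\bar G)$ or $C^{k,\alpha}(\bar G)$ are restrictions of compactly supported fields of that class on $\mathbb R^d$. Norms and moduli of continuity refer to any such extension. On Lipschitz domains these are the usual spaces.

### 2.1 Reflected diffusion and weighted ISM

Let $\rho_t$ be the forward density for $t\in I=(t_{\min},T)$, and let $s_t^\star=\nabla\rho_t/\rho_t$ be its score. For drift $b_t$ and diffusion tensor $A_t$, put

$$b_t^{\rm eff}=b_t-\nabla\!\cdot\!A_t,\qquad u_t^\star=A_ts_t^\star-b_t^{\rm eff},\qquad J_t=\rho_tb_t^{\rm eff}-A_t\nabla\rho_t=-\rho_tu_t^\star .$$

With expectations over $t\sim q$ and $X_t\sim\rho_t$, the risk and the interior ISM objective are

$$\mathcal D_A(s,s^\star)=\mathbb E\bigl[(s-s^\star)^\top A(s-s^\star)\bigr],\qquad \mathcal L(s)=\mathbb E\bigl[s^\top As+2\nabla\!\cdot\!(As)\bigr].$$

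The classical conormal condition is $n^\top u_t^\star=0$ on $\partial G$.

### 2.2 Tangent fields without a normal vector

A Lipschitz field $u:\mathbb R^d\to\mathbb R^d$ is *tangent*, written $u\in\mathcal T$, if its weak normal trace vanishes in the standard sense:

$$\int_G\bigl(u\cdot\nabla f+f\,\nabla\!\cdot\!u\bigr)\,dx=0\qquad\text{for all }f\in H^1(G).\tag{1}$$

This depends only on $u|_G$, so it also applies to Lipschitz fields on $\bar G$. On a Lipschitz domain it means that $n^\top u=0$ almost everywhere on $\partial G$. The space $\mathcal T$ contains all Lipschitz fields compactly supported in $G$. Condition (1) is preserved when $u$ is multiplied by a Lipschitz function $\chi$, as one sees by testing with $\chi f$.

### 2.3 Problem statement

An *envelope of width $N$* is a Lipschitz map $M:\bar G\to\mathbb R^{d\times N}$ with tangent columns. Then $Mh$ is tangent for every Lipschitz $h$. The envelope is *exact* if every tangent $u\in C^1(\bar G)$ equals $Mh$ for some $h\in C(\bar G;\mathbb R^N)$.

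In these terms, Wang and Kanamori prove that a box has an exact envelope of width $d$. We ask which domains have an exact envelope, and how wide it must be.

## 3 Flux-Compatible Score Classes on Arbitrary Domains

We first show that (1) is the right condition for weak solutions, and then construct the envelopes.

### 3.1 Assumptions on the forward process

**Assumption 1.** The coefficients $A$ and $b^{\rm eff}$ are bounded and measurable, $A$ is symmetric with $A\succeq a_0\,\mathrm{Id}$ for some $a_0>0$, and $b_t^{\rm eff}$ is Lipschitz uniformly in $t$. The time density $q$ is bounded. The probability densities $\rho_t$ are positive almost everywhere, $\rho\in L^2(I;H^1(G))$, and

$$\int_I\!\int_G\bigl(\psi'\rho f+\psi\,J\cdot\nabla f\bigr)\,dx\,dt=0\qquad\text{for all }\psi\in C_c^\infty(I),\ f\in H^1(G).\tag{2}$$

Equation (2) is the variational form of the no-flux Fokker–Planck equation. Nothing is assumed before $t_{\min}$, so the data may be singular. No uniform lower bound on $\rho_t$ is assumed.

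### 3.2 Weak no-flux determines the trace

**Proposition 1 (Weak conormal trace).** *Under Assumption 1, $\mathbb E|s^\star|^2<\infty$. If in addition $u_t^\star$ is bounded and Lipschitz, uniformly in $t$, then*

$$\boxed{\,A_ts_t^\star-b_t^{\rm eff}\in\mathcal T\quad\text{for almost every }t.\,}$$

(Proof in Appendix A.1.)

### 3.3 ISM without a boundary term

**Proposition 2 (Weak boundary-free ISM).** *Let Assumption 1 hold and let $M$ be an envelope. For measurable $h(t,x)$ that is bounded and Lipschitz in $x$, uniformly in $t$, set $s_h=A^{-1}(b^{\rm eff}+Mh)$. Then*

$$\boxed{\,\mathcal D_A(s_h,s^\star)=\mathcal L(s_h)+C_0,\,}$$

*where $C_0$ is finite and independent of $h$. If $M$ has rank $d$ throughout $G$, then $\inf_h\mathcal D_A(s_h,s^\star)=0$.*

(Proof in Appendix A.2.) This requires no further regularity of the true score.

### 3.4 Exact construction on every bounded open set

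The main result is geometric and does not use Assumption 1.

**Theorem 1 (No boundary misspecification on any domain).** *For every bounded open $G$ and every integer $k\ge1$, there is an envelope $M$ of width $d\binom{d+k}{k}$ with $\|M\|_\infty+\operatorname{Lip}(M)\le C$ and the following properties. The constant $C$ depends only on $d$, $k$ and $D$.*

*(a) The first $d$ columns form a symmetric matrix $M_0$ that is positive definite in $G$. A Lipschitz field $u$ is tangent if and only if $M_0^{-1}u$ is bounded on $G$. In that case $|M_0^{-1}u|\le C\operatorname{Lip}(u)$.*

*(b) Every tangent $u\in C^k(\bar G)$ has a representation*

$$\boxed{\,u=Mh\ \text{ on }\bar G,\qquad h\in C(\bar G),\qquad \|h\|_\infty\le C\|u\|_{C^k},\,}$$

*with $h$ linear in $u$. If $\omega$ is a concave modulus of continuity for the derivatives of $u$ of orders $1,\dots,k$, then $|h(x)-h(y)|\le C\omega(|x-y|)$.*

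*(c) Let $u\in C^{k,\alpha}(\bar G)$ be tangent, with $0<\alpha\le1$. For every $z\in\bar G$ and $0<\delta\le1$, there is a vector polynomial $h$ of degree at most $k$ such that*

$$|u-Mh|\le C\|u\|_{C^{k,\alpha}}\,\delta^{k+\alpha}\quad\text{on }\bar G\cap B(z,\delta).$$

*In particular, taking $k=1$, every bounded open set has an exact envelope of width $d^2+d$.*

(Proof in Appendices A.3 and A.4.) Applied to $u_t^\star$, part (b) gives $s_t^\star=A_t^{-1}(b_t^{\rm eff}+Mh_t^\star)$ with $h_t^\star$ continuous up to the boundary. One $M$ serves all drifts, diffusion tensors and data distributions on $G$. For $k=1$ and $u_t^\star\in C^{1,1}$, the coefficient $h_t^\star$ is Lipschitz.

The exact coefficient can be less smooth than $u$. This happens already on a box, where division by $1-x_i^2$ costs one derivative. Part (c) shows that the loss does not affect approximation.

**Corollary 1 (Approximation without loss of derivatives).** *Fix $t$, suppose that $u_t^\star\in C^{k,\alpha}(\bar G)$ is tangent, and take $M$ from Theorem 1. For every $W\ge1$ there is a network $h$ with ReLU and squared-ReLU activations, depth at most $C$ and at most $W$ nonzero weights, such that*

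$$\mathbb E_{X\sim\rho_t}\bigl[(s_h-s_t^\star)^\top A_t(s_h-s_t^\star)\bigr]\le C\,a_0^{-1}\,\|u_t^\star\|_{C^{k,\alpha}}^2\,W^{-2(k+\alpha)/d}.$$

(Proof in Appendix A.5.) The exponent is the classical one for unconstrained approximation on a cube. Here it holds uniformly over domains, with the trace imposed exactly.

### 3.5 Closed forms for polytopes and smooth domains

By a *polytope* we mean a bounded Lipschitz open set in $\mathbb R^d$, $d\ge2$, whose boundary is a finite union of $(d-1)$-dimensional convex polytopes $F_i$. It may be nonconvex or disconnected. Let $n_i$ be the outward unit normal of $F_i$, let $\pi_i(x)$ be the point of $F_i$ nearest to $x$, and put $d_i(x)=|x-\pi_i(x)|$.

**Proposition 3 (Explicit envelopes).** *The formulas in (a)–(c) extend to exact envelopes on $\bar G$.*

*(a) On any polytope, with network outputs $(h,P)\in\mathbb R^d\times\mathbb R^{d\times d}$, take*

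$$\boxed{\,M(x)[h,P]=M_0(x)\Bigl(h+\sum_i n_in_i^\top P\,\frac{x-\pi_i(x)}{d_i(x)}\Bigr),\qquad M_0=\Bigl(\sum_i\frac{n_in_i^\top}{d_i}\Bigr)^{-1}.\,}$$

*(b) On a convex polytope with facets $F_i$, take $M=\bigl(\sum_i n_in_i^\top/\ell_i\bigr)^{-1}$, where $\ell_i$ is the distance to the hyperplane of $F_i$.*

*(c) On $G=\{\phi>0\}$, with $\phi\in C^2$ and $\nabla\phi\ne0$ on $\partial G$, take $M=\mathrm{Id}-\nabla\phi\nabla\phi^\top/(\phi+|\nabla\phi|^2)$.*

*Moreover, in (a), a field $u\in W^{1,p}(G)$ with $1<p<\infty$ has zero normal trace if and only if $u=M_0h$ for some $h\in L^p(G)$.*

(Proof in Appendix A.6.) Up to constant factors, (b) gives $\operatorname{diag}(1-x_i^2)$ on the box and $\operatorname{diag}(x)-xx^\top$ on the simplex. These are the two matrices of Wang and Kanamori. Formula (a) covers their disconnected polygon, and the last assertion allows scores with corner singularities.

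### 3.6 How many outputs are needed

**Proposition 4 (Width lower bounds).** *Let $d\ge2$.*

*(a) Every exact envelope of the convex domain $\{(x',x_d):|x'|^{3/2}<x_d<1\}$ has width at least $d^2-d+1$.*

*(b) Suppose that near some boundary point $G$ coincides with $\Gamma\times\mathbb R^{d-2}$ near the origin, where $\Gamma$ is a planar sector of angle in $(\pi,2\pi)$. Then $G$ has no exact envelope of width $d$.*

(Proof in Appendix A.7.) Hence the least width $N(d)$ that suffices for all bounded open subsets of $\mathbb R^d$ satisfies

$$\boxed{\,d^2-d+1\le N(d)\le d^2+d.\,}$$

By (b), the box theorem fails for every square Lipschitz envelope already on an L-shaped polygon.

## 4 Discussion and Scope

**Theory.** The conormal condition can be imposed without misspecification on every bounded domain. The geometry affects only the number of outputs. Bounded coefficients always need just $d$ outputs. Continuous coefficients need $d$ on convex polytopes and $C^2$ domains, and $d^2+O(d)$ in the worst case.

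**Limitations.** Theorem 1 is an existence result based on the Hahn–Banach theorem, and we do not track the growth of $C$ with $d$. The formulas of Proposition 3 are computable, but their constants depend on the shape. At corners the true score can fail to be Lipschitz. No bounded coefficient need then exist, and the applicable statements are Proposition 2 and, for Sobolev fields on polytopes, Proposition 3. We make no claims about finite-sample error, optimization or sample quality.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Since $J\in L^2(I\times G)$, equation (2) gives $\partial_t\rho\in L^2(I;H^1(G)')$. Hence $\rho\in C(\bar I;L^2(G))$. The usual chain rule, obtained by mollifying in time, applies to $F(r)=(r+\varepsilon)\log(r+\varepsilon)$, whose second derivative is bounded on $[0,\infty)$. With Young's inequality it gives

$$\int_G F(\rho_T)-\int_GF(\rho_{t_{\min}})=\int_I\!\int_G\frac{J\cdot\nabla\rho}{\rho+\varepsilon}\le\frac{|I|\,\|b^{\rm eff}\|_\infty^2}{2a_0}-\frac{a_0}{2}\int_I\!\int_G\frac{|\nabla\rho|^2}{\rho+\varepsilon}.$$

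For $\varepsilon\le1$ we have $-1\le F(r)\le(1+r)^2$. Letting $\varepsilon\downarrow0$ and using that $q$ is bounded yields $\mathbb E|s^\star|^2<\infty$.

Under the additional hypothesis, $\nabla\!\cdot\!J=-\nabla\!\cdot\!(\rho u^\star)\in L^2(I\times G)$. For $f\in C_c^\infty(G)$, equation (2) reads $\iint\psi'\rho f=\iint\psi f\,\nabla\!\cdot\!J$. This identity extends by density to all $f\in L^2(G)$. Compare it with (2) and use the separability of $H^1(G)$. For almost every $t$ we obtain

$$\int_G\nabla\!\cdot\!(g\rho_tu_t^\star)\,dx=0\qquad\text{for all }g\in H^1(G).$$

For bounded $f\in H^1(G)$, take $g=f/(\rho_t+\varepsilon)$ and put $\theta=\rho_t/(\rho_t+\varepsilon)$. Since $\nabla\theta=\theta(1-\theta)s_t^\star$,

$$\int_G\theta\,\nabla\!\cdot\!(fu_t^\star)+\int_G\theta(1-\theta)\,f\,u_t^\star\cdot s_t^\star=0.$$

Here $s_t^\star$ is bounded and $\theta\to1$ almost everywhere. Dominated convergence gives (1) for bounded $f$, and truncation gives it for all $f\in H^1(G)$. ∎

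### A.2 Proof of Proposition 2

Apply (1) to $u=Mh(t,\cdot)$ and $f=\rho_t$. This gives $\mathbb E[Mh\cdot s^\star]=-\mathbb E[\nabla\!\cdot\!(Mh)]$. Expanding the square in $\mathcal D_A$ proves the identity, with

$$C_0=\mathbb E\bigl[s^{\star\top}As^\star-2b^{\rm eff}\cdot s^\star-2\nabla\!\cdot\!b^{\rm eff}\bigr].$$

This is finite by Proposition 1. We also have

$$(s_h-s^\star)^\top A(s_h-s^\star)\le a_0^{-1}|Mh-u^\star|^2.\tag{3}$$

Approximate $u^\star$ in $L^2(q\rho\,dt\,dx)$ by $w\in C_c(I\times G)$. Then approximate the continuous compactly supported field $M^\top(MM^\top)^{-1}w$ uniformly by smooth compactly supported $h$. By (3), the infimum is zero. ∎

### A.3 Attainable values and local relations

In Appendices A.3–A.5, $C$ depends only on $d$, $k$ and $D$, and $\mathbb B$ is the closed unit ball. Define

$$K(x)=\{u(x):u\in\mathcal T,\ \operatorname{Lip}(u)\le1\}.$$

We also use the hat functions $\psi_m(x)=\prod_i(1-|x_i/\delta-m_i|)_+$ for $m\in\mathbb Z^d$. They sum to one.

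**Lemma 1 (Pointwise test for tangency).** *The sets $K(x)$ are compact, convex and symmetric. They satisfy $K(x)\subset K(y)+|x-y|\mathbb B$, and $K(x)\subset(d+1)D\,\mathbb B$ for $x\in\bar G$. A Lipschitz field $w$ with $w(x)\in K(x)$ for all $x\in G$ is tangent.*

*Proof.* Convexity, symmetry and the first inclusion are immediate. Let $u\in\mathcal T$ with $\operatorname{Lip}(u)\le1$, and let $x\in\bar G$. Testing (1) with $f(y)=e\cdot(y-x)$ for unit vectors $e$ shows that the mean of $u$ over $G$ has norm at most $dD$. Hence $|u(x)|\le(d+1)D$.

Condition (1) passes to uniform limits on $G$ with uniformly bounded gradients, because the divergences then converge weak-$*$ in $L^\infty(G)$. The Arzelà–Ascoli theorem now shows that $K(x)$ is compact.

For the last claim, consider those $m$ for which $\operatorname{supp}\psi_m$ meets $G$. Choose $z_m$ in the intersection, and $u_m\in\mathcal T$ with $\operatorname{Lip}(u_m)\le1$ and $u_m(z_m)=w(z_m)$. The field $w_\delta=\sum\psi_mu_m$ is tangent. On $G$ we have $w_\delta-w=\sum\psi_m(u_m-w)$, and $u_m-w=O(\delta)$ on $\operatorname{supp}\psi_m$. Thus $w_\delta\to w$ uniformly on $G$, with uniformly bounded gradients. ∎

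The $d$ relevant scales at $x$ are the Kolmogorov widths of $K(x)$:

$$\kappa_j(x)=\min_{P}\ \max_{v\in K(x)}|Pv|,\qquad 1\le j\le d,$$

where $P$ ranges over orthogonal projections of rank $d-j+1$. By Lemma 1, each $\kappa_j$ is $1$-Lipschitz.

**Lemma 2 (Local relations).** *Let $r>0$ with $r\ge\kappa_j(x_0)$. Put $B=x_0+4r\mathbb B$ and $\|w\|_B=\sup_B|w|+4r\operatorname{Lip}(w|_B)$. There are a subspace $E\subset\mathbb R^d$ of dimension $d-j+1$ and a linear map $\Lambda:\operatorname{Lip}(B;\mathbb R^d)\to\mathbb R^d$ such that*

$$|\Lambda w|\le2\sqrt d\,\|w\|_B,\qquad \Lambda u=0\ \ (u\in\mathcal T),\qquad\Lambda c=c\ \ (\text{constant fields }c\in E).$$

*Proof.* Let $P$ attain $\kappa_j(x_0)$ and let $E$ be its range. Suppose that $\|u-c\|_B<1/2$ for some $u\in\mathcal T$ and some unit vector $c\in E$. Put $\chi(x)=(1-|x-x_0|/(4r))_+$. Then $\chi u\in\mathcal T$ and

$$\operatorname{Lip}(\chi u)\le\frac{\|u\|_B}{4r}\le\frac3{8r}.$$

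So $u(x_0)\in\frac3{8r}K(x_0)$, and $|Pu(x_0)|\le3/8$. This contradicts $|Pu(x_0)|\ge1-|u(x_0)-c|>1/2$.

By homogeneity, $|c|\le2\|c+u\|_B$ for all $c\in E$ and $u\in\mathcal T$. The map $c+u\mapsto c$ is therefore well defined on $E+\mathcal T|_B$ and has norm at most $2$. Extend each coordinate by the Hahn–Banach theorem. ∎

### A.4 Proof of Theorem 1

Let $U$ be the convex hull of $\bar G$. Fix $0<\eta\le1$ and set

$$K_\eta(x)=K(x)+\eta\mathbb B,\qquad R_j(x)=\kappa_j(x)+\eta.$$

On $U$ we have $K_\eta(x)\subset C\mathbb B$ and $\eta\le R_j\le C$. Steps 1–5 construct a smooth matrix field with bounds independent of $\eta$. Step 6 lets $\eta\to0$.

**Step 1: covers.** For each $j$, choose a maximal disjoint family of balls $B(x_\nu,r_\nu/40)$ with $x_\nu\in U$ and $r_\nu=R_j(x_\nu)$. Each family is finite. The index $\nu$ runs over the disjoint union of the $d$ families.

By maximality, for every $x\in U$ each family contains an index with

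$$|x-x_\nu|\le\frac{R_j(x)+r_\nu}{40}\le\frac{2r_\nu+|x-x_\nu|}{40},$$

and hence with $|x-x_\nu|\le r_\nu/8$.

Say that $\nu$ is *near* $x$ if $|x-x_\nu|\le r_\nu/2$. For such an index in family $j$, we have $r_\nu/2\le R_j(x)\le3r_\nu/2$. By disjointness and a volume comparison, at most $C$ indices are near any point.

Fix a smooth $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $\frac18\mathbb B$ and supported in $\frac14\mathbb B$. Put $\varphi_\nu(x)=\varphi((x-x_\nu)/r_\nu)$.

Apply Lemma 2 to $(x_\nu,j,r_\nu)$ to obtain $B_\nu$, $E_\nu$ and $\Lambda_\nu$. Let $Q_\nu$ be the matrix of $\Lambda_\nu$ on constant fields, so $\|Q_\nu\|\le C$. For $u\in\mathcal T$ we have $Q_\nu u(x)=\Lambda_\nu(u(x)-u)$. If $\operatorname{Lip}(u)\le1$ and $\nu$ is near $x$, then $\|u(x)-u\|_{B_\nu}\le9r_\nu$. Since also $\eta\le r_\nu$,

$$|Q_\nu v|\le Cr_\nu\qquad\text{for }v\in K_\eta(x)\text{ and }\nu\text{ near }x.\tag{4}$$

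**Step 2: the square block.** For $x\in U$, define

$$H(x)=\sum_\nu\frac{\varphi_\nu(x)}{r_\nu}\,Q_\nu^\top Q_\nu .$$

By (4),

$$|H(x)v|\le C\qquad\text{for }v\in K_\eta(x).\tag{5}$$

For each $j$, some $\nu$ in family $j$ has $\varphi_\nu(x)=1$. Then $c^\top H(x)c\ge|c|^2/(2R_j(x))$ on $E_\nu$, which has dimension $d-j+1$. By the min–max principle, the $j$th smallest eigenvalue of $H(x)$ is at least $1/(2R_j(x))$. Thus

$$\det H(x)\ge2^{-d}\prod_jR_j(x)^{-1}.$$

By the definition of $\kappa_j$, we can choose successively $v_1,\dots,v_d\in K_\eta(x)$ such that $v_j$ has distance at least $R_j(x)$ from the span of its predecessors. The matrix $V=[v_1,\dots,v_d]$ satisfies $|\det V|\ge\prod_jR_j(x)$.

It follows that $|\det(HV)|\ge2^{-d}$, while (5) bounds the entries of $HV$. Cramer's rule gives $\|(HV)^{-1}\|\le C$. Set $M_0=H^{-1}=V(HV)^{-1}$. Since $K_\eta(x)$ is convex and symmetric,

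$$M_0(x)\mathbb B\subset CK_\eta(x).\tag{6}$$

Combining (4), (6) and the symmetry of $M_0$ gives the key estimate

$$\|M_0(x)Q_\nu^\top\|=\|Q_\nu M_0(x)\|\le Cr_\nu\qquad\text{for }\nu\text{ near }x.\tag{7}$$

Since $|\nabla\varphi_\nu|\le C/r_\nu$, it follows that

$$\partial_iM_0=-\sum_\nu\frac{\partial_i\varphi_\nu}{r_\nu}\,(M_0Q_\nu^\top)(Q_\nu M_0)$$

is bounded by $C$ on $U$.

**Step 3: the remaining blocks.** For a multi-index $\gamma$ with $|\gamma|\le k$, define a $d\times d$ matrix by

$$Q_{\nu,\gamma}(x)c=\Lambda_\nu\bigl[y\mapsto(y-x)^\gamma c/\gamma!\bigr].$$

Then $Q_{\nu,0}=Q_\nu$, and $\|Q_{\nu,\gamma}(x)\|\le Cr_\nu^{|\gamma|}$ for $\nu$ near $x$. Also $\partial_iQ_{\nu,\gamma}=-Q_{\nu,\gamma-e_i}$, read as zero when $\gamma_i=0$. For $1\le|\gamma|\le k$, put

$$H_\gamma=\sum_\nu\frac{\varphi_\nu}{r_\nu}\,Q_\nu^\top Q_{\nu,\gamma},\qquad M_\gamma=-M_0H_\gamma .$$

As $r_\nu\le C$, we have $\|H_\gamma\|\le C$. So (6) also holds for $M_\gamma$. Moreover,

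$$\partial_iM_\gamma=-(\partial_iM_0)H_\gamma-\sum_\nu\frac{M_0Q_\nu^\top}{r_\nu}\,\partial_i(\varphi_\nu Q_{\nu,\gamma}).$$

This is bounded by $C$, by (7) and the bound $\|\partial_i(\varphi_\nu Q_{\nu,\gamma})\|\le Cr_\nu^{|\gamma|-1}$.

Let $M$ be the row of blocks $(M_\gamma)_{|\gamma|\le k}$. It has $d\binom{d+k}{k}$ columns, each with values in $CK_\eta(x)$. Since $U$ is convex, $M$ is $C$-Lipschitz on $U$.

For a vector polynomial $p$ of degree at most $k$, Taylor's formula gives $\Lambda_\nu p=\sum_{|\gamma|\le k}Q_{\nu,\gamma}(x)\,\partial^\gamma p(x)$. Multiply by $\varphi_\nu r_\nu^{-1}M_0Q_\nu^\top$ and sum over $\nu$. The result is

$$p(x)=M_0(x)\sum_\nu\frac{\varphi_\nu(x)}{r_\nu}\,Q_\nu^\top\Lambda_\nu p+\sum_{1\le|\gamma|\le k}M_\gamma(x)\,\partial^\gamma p(x).\tag{8}$$

**Step 4: continuous coefficients.** Let $u$ be as in (b), and let $\mathsf j_xu$ be its Taylor polynomial of degree $k$ at $x$. Taking $p=\mathsf j_xu$ in (8) gives $u=Mh$, where

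$$h_\gamma=\partial^\gamma u\quad(\gamma\ne0),\qquad h_0=\sum_\nu g_\nu,\qquad g_\nu(x)=\frac{\varphi_\nu(x)}{r_\nu}\,Q_\nu^\top\Lambda_\nu(\mathsf j_xu-u).$$

Here we used $\Lambda_\nu u=0$. For $x,y\in B_\nu$, Taylor's theorem gives

$$\|\mathsf j_xu-u\|_{B_\nu}\le Cr_\nu^k\min\{\omega(r_\nu),\|u\|_{C^k}\},\qquad\|\mathsf j_xu-\mathsf j_yu\|_{B_\nu}\le Cr_\nu^k\,\omega(|x-y|).$$

The second bound follows by expanding at $x$, where the derivative of order $\gamma$ of $\mathsf j_xu-\mathsf j_yu$ is at most $C|x-y|^{k-|\gamma|}\omega(|x-y|)$.

The first bound gives $|g_\nu|\le C\min\{\omega(r_\nu),\|u\|_{C^k}\}$. This proves $\|h\|_\infty\le C\|u\|_{C^k}$. It also proves $|g_\nu(x)-g_\nu(y)|\le C\omega(|x-y|)$ when $|x-y|\ge r_\nu$.

Suppose instead that $|x-y|<r_\nu$ and that one of the two points lies in $\operatorname{supp}\varphi_\nu$. Then both lie in $B_\nu$, and

$$|g_\nu(x)-g_\nu(y)|\le C\Bigl(\omega(|x-y|)+\frac{|x-y|}{r_\nu}\,\omega(r_\nu)\Bigr)\le C\omega(|x-y|)$$

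by concavity. At most $C$ terms are nonzero at $x$ or $y$. Hence $h$ has modulus $C\omega$.

**Step 5: polynomial coefficients.** Let $u$, $z$ and $\delta$ be as in (c), with $\|u\|_{C^{k,\alpha}}=1$, and put $p=\mathsf j_zu$. If $\operatorname{supp}\varphi_\nu$ meets $B(z,\delta)$, then $B_\nu\subset B(z,\delta+5r_\nu)$. Therefore

$$|\Lambda_\nu p|=|\Lambda_\nu(p-u)|\le C(r_\nu+\delta)^{k+\alpha}.\tag{9}$$

Let $S$ be the set of such indices with $r_\nu\ge8\delta$. Each is near every point of $B(z,\delta)$, so $|S|\le C$. Define polynomials

$$h_\gamma=\partial^\gamma p\quad(\gamma\neq0),\qquad h_0=\sum_{\nu\in S}\frac{\mathsf j_z\varphi_\nu}{r_\nu}\,Q_\nu^\top\Lambda_\nu p .$$

They have degree at most $k$, and by (9) they are bounded by $C$ on $B(z,\delta)$. For $x\in\bar G\cap B(z,\delta)$, equations (7)–(9) give

$$|p(x)-M(x)h(x)|\le C\sum_{\nu\in S}\Bigl(\frac\delta{r_\nu}\Bigr)^{k+1}r_\nu^{k+\alpha}+C\sum_{\nu\notin S}\varphi_\nu(x)\,\delta^{k+\alpha}\le C\delta^{k+\alpha}.$$

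Also $|u-p|\le C\delta^{k+\alpha}$ on $B(z,\delta)$.

**Step 6: the limit.** Write $M^\eta$ for the matrix field constructed above. By Arzelà–Ascoli, $M^\eta\to M$ uniformly on $U$ along a sequence $\eta\to0$. The limit is bounded by $C$ and is $C$-Lipschitz. Its columns take values in the closed sets $CK(x)$, so they are tangent by Lemma 1. Thus $M$ is an envelope.

By (5), $K(x)\subset CM_0^\eta(x)\mathbb B$. Passing to the limit in this inclusion and in (6) gives

$$C^{-1}K(x)\subset M_0(x)\mathbb B\subset CK(x).$$

For $x\in G$, compactly supported fields show that $K(x)$ contains a neighbourhood of zero. So the positive semidefinite matrix $M_0(x)$ is invertible. The two inclusions and Lemma 1 now prove (a).

For fixed $u$, the coefficients of Step 4 are bounded and equicontinuous, uniformly in $\eta$. Those of Step 5 are bounded in a finite-dimensional space. Passing to a further subsequence proves (b) and (c) for the same $M$. In (b), the limit satisfies

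$$h_\gamma=\partial^\gamma u\quad(\gamma\ne0),\qquad h_0=M_0^{-1}\Bigl(u-\sum_{\gamma\ne0}M_\gamma\partial^\gamma u\Bigr)$$

on $G$. By continuity it is therefore linear in $u$ on $\bar G$. ∎

### A.5 Proof of Corollary 1

We glue local polynomials as in Yarotsky (2017). Let $\delta\le1/(3\sqrt d)$. At most $C\delta^{-d}$ hat functions $\psi_m$ have support meeting $\bar G$. For each of them, apply Theorem 1(c) with radius $3\sqrt d\,\delta$ at a point of the intersection, and call the resulting polynomial $h_m$. With $h=\sum\psi_mh_m$,

$$|u_t^\star-Mh|\le\sum_m\psi_m\,|u_t^\star-Mh_m|\le C\|u_t^\star\|_{C^{k,\alpha}}\,\delta^{k+\alpha}\quad\text{on }\bar G.$$

Each $\psi_mh_m$ is a polynomial of bounded degree in boundedly many ReLU units. Products are computed exactly by polarization and the identity $y^2=y_+^2+(-y)_+^2$. So $h$ is a network of bounded depth with at most $C\delta^{-d}$ weights.

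Take $\delta=(C/W)^{1/d}$ and apply (3). If this $\delta$ exceeds $1/(3\sqrt d)$, then $W$ is bounded and $h=0$ suffices. ∎

### A.6 Proof of Proposition 3

Constants in this proof may depend on $G$. The normals $n_i$ span $\mathbb R^d$. Otherwise a nonzero constant field $e$ would be tangent, which contradicts (1) with $f=e\cdot x$.

We use a classical bound for weighted least squares (Dikin 1974; Stewart 1989; Ben-Tal and Teboulle 1990). For a fixed spanning family $(n_i)$, there is a constant $C$ such that

$$\Bigl|w_i\Bigl(\sum_jw_jn_jn_j^\top\Bigr)^{-1}n_i\Bigr|\le C\qquad\text{for all }i\text{ and all weights }w_j>0.\tag{10}$$

**(a)** Replace each $d_i$ by $d_i+\eta$, and put $z_i=M_0n_i/(d_i+\eta)$. These vectors are bounded by (10). Almost everywhere on $\mathbb R^d$, each partial derivative satisfies

$$\partial M_0=\sum_iz_iz_i^\top\,\partial d_i,\qquad|\partial z_i|\le\frac{C}{d_i+\eta}.$$

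The map $x\mapsto x-\pi_i(x)$ is Lipschitz and has norm $d_i$. Hence $M_0$ and $z_i(x-\pi_i(x))^\top$ are Lipschitz on $\mathbb R^d$, uniformly in $\eta$. Letting $\eta\to0$ shows that $M$ is Lipschitz on $G$, so it extends to $\bar G$.

By (10), $|n_j^\top M[h,P]|\le Cd_j(|h|+\|P\|)$. So the columns of $M$ are tangent.

Let $u\in C^1(\bar G)$ be tangent, with Jacobian $\nabla u$ of modulus $\omega$. Take

$$P=\nabla u,\qquad h=\sum_ig_in_i,\qquad g_i(x)=\frac{n_i^\top\bigl(u(x)-\nabla u(x)(x-\pi_i(x))\bigr)}{d_i(x)}.$$

Then $M[h,P]=u$. Since $n_i^\top u(\pi_i(x))=0$, Taylor's theorem gives $|g_i|\le\omega(d_i)$. So $g_i$ extends continuously by zero to $F_i$.

**(b)** The same differentiation, with $\ell_i$ in place of $d_i$, shows that $M$ is Lipschitz on the convex set $G$. By (10), $|Mn_i|\le C\ell_i$, so its columns are tangent.

Put $f_i=n_i^\top u$, so that $M^{-1}u=\sum_in_if_i/\ell_i$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $d_i\le C\ell_i$ on $\bar G$. On $F_i$ we have $f_i=0$, so $\nabla f_i$ is parallel to $n_i$ there. Expanding at $\pi_i(x)$ gives

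$$f_i(x)/\ell_i(x)=-n_i\cdot\nabla f_i(\pi_i(x))+O\bigl(\omega(d_i(x))\bigr).$$

This extends continuously to $F_i$.

**(c)** The matrix $M$ is $C^1$ near $\bar G$, and $M\nabla\phi=0$ on $\partial G$. By the Sherman–Morrison formula, $M^{-1}u=u+\nabla\phi\,(\nabla\phi\cdot u)/\phi$. The function $\nabla\phi\cdot u$ is $C^1$ and vanishes on $\partial G$. Using $\phi$ as a local coordinate shows that its quotient by $\phi$ is continuous.

**Sobolev fields.** We use a pointwise Hardy inequality in the manner of Hajłasz (1999). Suppose that $u$ has zero normal trace. Extend it to $W^{1,p}(\mathbb R^d)$ and put $f=n_i^\top u$. For $x\in G$, let $r=d_i(x)$ and $B=B(x,3r)$, and let $f_B$ be the mean of $f$ on $B$.

Shrink a fixed disc in $F_i$ towards $\pi_i(x)$ by the factor $r/\operatorname{diam}G$. This gives a $(d-1)$-disc of radius $cr$ in $F_i$, within distance $2r$ of $x$, on which $f$ has zero trace. Apply the trace inequality to $f-f_B$ on the cylinder of height $r$ over this disc, and then Poincaré's inequality on $B$. We get

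$$|f_B|\le Cr^{1-d}\int_B|\nabla f|\le Cr\,\mathcal M|\nabla f|(x),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Telescoping Poincaré's inequality over dyadic balls gives the same bound for $|f(x)-f_B|$ at almost every $x$. The maximal theorem yields $f/d_i\in L^p(G)$, so $M_0^{-1}u\in L^p(G)$.

Conversely, if $u=M_0h$ with $h\in L^p$, then $|n_i^\top u|\le Cd_i|h|$ by (10). Let $L_\delta\subset G$ be the layer of thickness $\delta$ over a small flat boundary patch in $F_i$. Then

$$\delta^{-1}\int_{L_\delta}|n_i^\top u|\le C\int_{L_\delta}|h|\longrightarrow0.$$

The left side tends to the $L^1$ norm of the normal trace on the patch, so the trace vanishes. ∎

### A.7 Proof of Proposition 4

In both parts, $\chi$ is a smooth cutoff with small support that equals one near the origin.

**(a)** Put $f(x')=|x'|^{3/2}$. A Lipschitz tangent field $w=(w',w_d)$ satisfies $w_d=\nabla f\cdot w'$ on the graph of $f$ near the origin. In particular $w_d(0)=0$. Let $v=w'(0)$, and evaluate this identity at $x'=\tau v$ as $\tau\downarrow0$. The left side is $O(\tau)$, and the right side is $\frac32\tau^{1/2}|v|^{3/2}+O(\tau^{3/2})$. Hence $v=0$. Every envelope therefore satisfies $\|M(x)\|=O(|x|)$.

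For $P\in\mathbb R^{(d-1)\times(d-1)}$ and $c\in\mathbb R^d$, define

$$u_{P,c}(x)=\chi(x)\Bigl[\bigl(Px',\ \nabla f(x')\cdot Px'\bigr)+\bigl(x_d-f(x')\bigr)c\Bigr].$$

The functions $f$ and $\nabla f\cdot Px'$ are homogeneous of degree $3/2$ and smooth for $x'\ne0$, so they are $C^1$. Thus $u_{P,c}$ is a tangent $C^1$ field, and

$$u_{P,c}(x)=(Px',0)+x_dc+o(|x|).$$

Let $M$ be exact, of width $N$. Choose continuous coefficients $h_{P,c}$ for a basis of pairs $(P,c)$, and extend linearly. If $h_{P,c}(0)=0$, then $u_{P,c}=Mh_{P,c}=o(|x|)$ in $G$. Every ray from the origin with positive last coordinate starts inside $G$, so $P=0$ and $c=0$. The map $(P,c)\mapsto h_{P,c}(0)$ is therefore injective, and $N\ge(d-1)^2+d=d^2-d+1$.

**(b)** Pushing vector fields forward by an invertible affine map preserves (1) and exactness. So we may assume that, near the origin, $G$ is the complement of $\{x_1\ge0,\ x_2\ge0\}$. The columns of

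$$Z=\chi\operatorname{diag}(x_1,x_2,1,\dots,1)$$

are smooth and tangent. An exact square envelope would give $Z=MY$ for a continuous $d\times d$ matrix field $Y$.

Suppose that $Y(0)c=0$. Then $Z(0)c=0$, so $c_i=0$ for $i\ge3$. Tangency to the two faces makes the first two rows of $M$ vanish at the origin, so these rows are $O(|x|)$. Hence $(c_1x_1,c_2x_2)=o(|x|)$ in $G$, which forces $c=0$.

Thus $Y$ is invertible near the origin. Then $M=ZY^{-1}$ is singular at the interior points $-\tau e_2$ for small $\tau>0$. But an exact envelope represents all of $C_c^\infty(G;\mathbb R^d)$, so it has rank $d$ throughout $G$. This is a contradiction. ∎

## References

- Ben-Tal, A., and Teboulle, M. 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Chu, J., and Kaji, S. 2026. Polynomial interpolation of a vector field on a convex polyhedral domain. arXiv:2602.01803.
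- Cont, R. 2026a. Reflected diffusion, no-flux continuity equations and confined Lagrangian flows in bounded domains. arXiv:2607.28344.
- Cont, R. 2026b. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.
- Dikin, I. I. 1974. On the speed of an iterative process. *Upravlyaemye Sistemy* 12.
- Dong, S., and Zhang, Y. 2026. A novel method for enforcing exactly Dirichlet, Neumann and Robin conditions on curved domain boundaries for physics informed machine learning. arXiv:2603.21909.
- Drager, L. D., Lee, J. M., Park, E., and Richardson, K. 2012. Smooth distributions are finitely generated. arXiv:1012.5641.
- Fefferman, C. 2005. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161.
- Fefferman, C., and Kollár, J. 2013. Continuous solutions of linear equations. In *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*. Springer.
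- Fefferman, C., and Luli, G. K. 2014. The Brenner–Hochster–Kollár and Whitney problems for vector-valued functions and jets. arXiv:1209.2449.
- Fishman, N., Klarner, L., De Bortoli, V., Mathieu, E., and Hutchinson, M. 2023. Diffusion models for constrained domains. *TMLR*.
- Göschel, N., Götschel, S., and Ruprecht, D. 2025. Enforcing boundary conditions for physics-informed neural operators. arXiv:2510.24557.
- Guillemin, V. 1994. Kaehler structures on toric varieties. *J. Differential Geom.* 40.
- Hajłasz, P. 1999. Pointwise Hardy inequalities. *Proc. Amer. Math. Soc.* 127.
- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Holk, A., Strauch, C., and Trottner, L. 2026. Reflected diffusion models adapt to low-dimensional data. arXiv:2603.24495.
- Hyvärinen, A. 2005. Estimation of non-normalized statistical models by score matching. *JMLR* 6.
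- Lou, A., and Ermon, S. 2023. Reflected diffusion models. *ICML*.
- Shetty, N., Mahajan, S., and Seelamantula, C. S. 2026. Generalised score matching on convex domains. arXiv:2609.11521.
- Stewart, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- Sukumar, N., and Srivastava, A. 2022. Exact imposition of boundary conditions with distance functions in physics-informed deep neural networks. arXiv:2104.08426.
- Wang, Z., and Kanamori, T. 2026. Should the boundary term be learned in reflected diffusion? Conormal trace and reflection masking. arXiv:2608.03469.
- Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
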